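# On Consistency and Efficiency of Isogai's Affine Equivariant Spatial Median under Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Isogai's estimator of multivariate location is the spatial median of data standardized by the sample covariance matrix. Dhar and Chaudhuri remark that it is not robust, but that it has the same asymptotic distribution as the transformation re-transformation (TR) spatial median. We find out how far this equivalence extends for bounded elliptically symmetric densities in dimension $d\ge2$. The estimator is $\sqrt n$-consistent if and only if the distribution is in Feller's class. It has a Gaussian limit at this rate if and only if the distribution is in the domain of attraction of the normal law. For some smooth unimodal densities, it is not even bounded in probability. For multivariate t-type densities with $\nu<2$ degrees of freedom, the limit is a normal mixture, whose variance is finite exactly when $\nu(d-1)\ge1$. For fixed $\nu<2$, the asymptotic efficiency relative to TR spatial median is $1-(2-\nu)/(2\nu d)+o(1/d)$ as $d\to\infty$.

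**Keywords and phrases:** Asymptotic efficiency, elliptically symmetric distributions, Feller class, infinite variance, stable random matrices.

## 1 Introduction

For a positive definite matrix $V$, write $|x|_V=(x^TV^{-1}x)^{1/2}$. Given $X_1,\dots,X_n\in R^d$, let $S=\sum(X_i-\bar X)(X_i-\bar X)^T$. The minimizer $\hat\theta_n$ of $\sum|X_i-t|_S$ is an affine equivariant version of spatial median due to Isogai [9]. Another version is the TR spatial median of Chakraborty, Chaudhuri and Oja [2].

Dhar and Chaudhuri [4] compared TR spatial median with TR co-ordinatewise median and the minimum covariance determinant (MCD) estimator. Their comparison covers t-type densities with arbitrarily heavy polynomial tails. In closing, they note that Isogai's estimator shares the asymptotic distribution of TR spatial median, and they set it aside because $S$ has breakdown point zero. Many of their densities, however, have no covariance matrix, and it is then unclear what $\hat\theta_n$ does even without contamination.

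The existing theory covers standardizing matrices that converge to a fixed matrix (see Möttönen, Nordhausen and Oja [14] and the review in Möttönen et al. [15]). The work closest to ours is that of Magyar and Tyler [12], who showed that a fixed wrong shape matrix costs efficiency under elliptic symmetry. We know of no result on $\hat\theta_n$ when the shape of $S$ stays random or degenerates.

In Section 2, we give necessary and sufficient conditions for $\sqrt n$-consistency and for asymptotic normality, within the class of bounded elliptic densities. The second parallels the theorem of Giné, Götze and Mason [7] on Student's statistic. In Section 3, we add Isogai's estimator to the comparison made in [4]. All proofs are in the Appendix.

## 2 Consistency and asymptotic normality

Throughout, $d\ge2$ and the observations are i.i.d. with a **bounded** density $(\det\Sigma)^{-1/2}g\{(x-\theta)^T\Sigma^{-1}(x-\theta)\}$. Thus $X=\theta+R\,\Sigma^{1/2}U$, where $U$ is uniform on the unit sphere and independent of $R>0$. The asymptotic dispersion of TR spatial median is $(\sigma_1^2/n)\Sigma$, and the constant given in [4] can be written as $\sigma_1^2=d/\{(d-1)E(R^{-1})\}^2$. Put

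$$Q(r)=E\min(1,R^2/r^2),\qquad \gamma(r)=\frac{P(R>r)}{Q(r)},\qquad \gamma^*=\limsup_{r\to\infty}\gamma(r)\in[0,1].$$

The condition $\gamma^*=0$ describes the domain of attraction of the normal law, and it holds when $ER^2<\infty$. The condition $\gamma^*<1$ describes the class of Feller [6]. For positive definite $V$, define

$$J_r(V)=d\,E\big(|U|_V^{-r}UU^T\big),\qquad \Omega(V)=J_1(V)^{-1}J_2(V)J_1(V)^{-1}.$$

The matrix $\Omega(V)$ is continuous in $V$ and unchanged by rescaling $V$. It is diagonal in an eigenbasis of $V$. By the Cauchy–Schwarz inequality, $\Omega(V)\ge I$, with equality if and only if $V$ is a multiple of $I$ (compare [12]).

**Theorem 1:** *For a bounded elliptically symmetric density with $d\ge2$, the following hold.*

*(i) $\sqrt n(\hat\theta_n-\theta)$ is bounded in probability if and only if $\gamma^*<1$.*

*(ii) If $\gamma^*<1$, every subsequential limit law of $\sqrt n(\hat\theta_n-\theta)$ is that of*

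$$\sigma_1\Sigma^{1/2}\Omega(W)^{1/2}Z,\tag{1}$$

*where $W$ is a random positive definite matrix independent of $Z\sim N(0,I)$.*

*(iii) $\sqrt n(\hat\theta_n-\theta)$ converges to a Gaussian law if and only if $\gamma^*=0$. The limit is then $N(0,\sigma_1^2\Sigma)$.*

The main difficulty is the necessity in (i), because $S$ can degenerate at any speed. When it degenerates fast enough, consistency is lost too.

**Theorem 2:** *Under the same assumptions, let $\omega(r)=-\log P(R>r)/\sqrt{\log r}$.*

*(i) If $\liminf_{r\to\infty}\omega(r)<\infty$, then $\hat\theta_n$ is not bounded in probability.*

*(ii) If $\omega$ is eventually nondecreasing and tends to infinity, then $\hat\theta_n-\theta=O_P(n^{-1/2+\epsilon})$ for every $\epsilon>0$.*

For example, let $P(R>r)=\exp\{-(\log r)^\beta\}$ for large $r$, where $0<\beta<1$. The density can be chosen smooth and strictly unimodal. The tail is slowly varying, so $\gamma^*=1$ and $\hat\theta_n$ is not $\sqrt n$-consistent. It is consistent exactly when $\beta>1/2$.

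## 3 Asymptotic efficiency under polynomial tails

As in [4], consider the t-type densities proportional to $\{1+(x-\theta)^T\Sigma^{-1}(x-\theta)\}^{-k}$ with $k>d/2$. Put $\nu=2k-d$, so that $P(R>r)\sim cr^{-\nu}$. If $\nu\ge2$, then $\gamma^*=0$ and no efficiency is lost.

**Theorem 3:** *For a t-type density with $d\ge2$ and $0<\nu<2$, $\sqrt n(\hat\theta_n-\theta)$ converges in distribution to (1) with*

$$W=\sum_{j\ge1}\Gamma_j^{-2/\nu}U_jU_j^T.$$

*Here the $\Gamma_j$ are the arrival times of a unit rate Poisson process, and the $U_j$ are i.i.d. copies of $U$ independent of it. For $p>0$, the limit has a finite $p$-th absolute moment if and only if $p<2\nu(d-1)$ or $p=2\nu(d-1)>1$.*

The series is the representation of a stable law given by LePage, Woodroofe and Zinn [11]. By rotation invariance, the limit has dispersion $\sigma_4^2\Sigma$, where

$$\sigma_4^2=\sigma_1^2\,E\{\operatorname{tr}\Omega(W)\}/d>\sigma_1^2 .$$

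Theorem 3 shows that $\sigma_4^2<\infty$ exactly when $\nu(d-1)\ge1$. The bivariate Cauchy density lies on this boundary. Below it, Isogai's estimator has asymptotic efficiency zero relative to each of the three estimators compared in [4]. In high dimensions, on the other hand, the loss is small.

**Theorem 4:** *For fixed $0<\nu<2$, as $d\to\infty$,*

$$\frac{\sigma_1^2}{\sigma_4^2}=1-\frac{2-\nu}{2\nu d}+o\Big(\frac1d\Big).$$

For Cauchy data the loss is about $1/(2d)$, although not even the mean exists. The constant $\sigma_2^2$ of TR co-ordinatewise median in [4] satisfies $\sigma_2^2/\sigma_1^2\to\pi/2$. Hence, for each fixed $\nu<2$, we have $\sigma_1^2<\sigma_4^2<\sigma_2^2$ in all large dimensions.

Table 1: Behavior of Isogai's estimator, and its asymptotic efficiency relative to TR spatial median.

| Tail of $R$ | Behavior | Efficiency |
|---|---|---|
| t-type, $\nu\ge2$ | Gaussian limit | 1 |
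| t-type, $1/(d-1)\le\nu<2$ | normal mixture limit, finite variance | in $(0,1)$ |
| t-type, $\nu<1/(d-1)$ | normal mixture limit, infinite variance | 0 |
| $\exp\{-(\log r)^\beta\}$, $1/2<\beta<1$ | consistent, not $\sqrt n$-consistent | – |
| $\exp\{-(\log r)^\beta\}$, $0<\beta\le1/2$ | not bounded in probability | – |

## 4 Some concluding remarks

The failures above have a common cause. When $d-1$ observations are much larger than the rest, $|X_i-t|_S$ is nearly proportional, for most $i$, to the distance of $X_i$ from a hyperplane through $t$. The position of the estimate along that hyperplane is then decided by a small part of the sample. The distribution itself produces such samples, so no contamination is needed.

Our efficiencies refer to variances of limit laws, and in Theorem 4 we let $n\to\infty$ before $d\to\infty$. Theorem 2 characterizes consistency only among tails for which $\omega$ is eventually monotone. Theorem 1 needs no regularity of the tail.

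## 5 Appendix: Proofs

By equivariance, take $\theta=0$ and $\Sigma=I$, so that $X_i=R_iU_i$. Boundedness of the density gives $E(R^{-1})<\infty$. We write $|\cdot|$ for the Euclidean norm, $\lambda_1\ge\dots\ge\lambda_d$ for eigenvalues, and $\ell(x)=1+\log(1/x)$. Positive constants $c,C$ do not depend on $n$, and "w.h.p." means with probability tending to one.

Let $M=\sum X_iX_i^T$ and $\kappa^2=\lambda_1(M)/\lambda_d(M)$. Truncation and the law of large numbers give $\lambda_d(M)\ge cn$ w.h.p. Given the pairs $\{X_i,-X_i\}$, the matrix $M$ is fixed and the signs are independent and fair, a device used by Efron [5]. Hence $E(n^2\bar X^TM^{-1}\bar X)=d$. Since $S=M-n\bar X\bar X^T$,

$$\{1-O_P(1/n)\}M\le S\le M.\tag{2}$$

Directly from the definition of $Q$,

$$-rQ'(r)/Q(r)=2\{1-\gamma(r)\},\qquad Q(sr)\le P(R>r)+s^{-2}Q(r)\quad(s\ge1).\tag{3}$$

For $x>1$, let $a(x)$ solve $Q(a(x))=1/x$, and put $\Lambda_n(L)=a(Ln)/a(n/L)$.

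**Lemma 1:** *If $n>L\ge2d$, then $a(n/L)^2\le\lambda_d(M)\le\lambda_1(M)\le a(Ln)^2$ with probability at least $1-(4d^2+1)/L$.*

**Proof of Lemma 1:** Markov's inequality gives $P(\operatorname{tr}M>b^2)\le nQ(b)$, which equals $1/L$ for $b=a(Ln)$. Next take $b=a(n/L)$ and $T=\sum\min(R_i^2,b^2)U_iU_i^T\le M$. Then $ET=(Lb^2/d)I$ and $E\|T-ET\|_F^2\le Lb^4$. By Chebyshev's inequality, $\lambda_d(T)\ge Lb^2/(2d)$ except with probability $4d^2/L$. □

**Lemma 2:** *(a) If $\kappa^2/\sqrt n\to0$ in probability, then $\hat\theta_n=O_P(\kappa^2/\sqrt n)$.*

*(b) If $M/a(n)^2$ converges in distribution along a subsequence to an almost surely positive definite $W$, then $\sqrt n\hat\theta_n$ converges to (1) along it.*

**Proof of Lemma 2:** (a) Let $A=S^{-1/2}/\|S^{-1/2}\|$ and $F(t)=\sum|A(X_i-t)|$. By sign symmetry, the sum of the unit vectors $M^{-1/2}X_i/|X_i|_M$ is $O_P(\sqrt n)$. Together with (2), this gives $\nabla F(0)=O_P(\sqrt n)$. If $h_\perp$ is the part of $h$ orthogonal to $x$, then

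$$|x-h|-|x|+h^Tx/|x|\ge|h_\perp|^2/\{2(|x|+|h|)\}.$$

Apply this with $x=AX_i$ and $h=At$. By (2), $|h_\perp|^2\ge t^T(I-U_iU_i^T)t/(2\kappa^2)$ w.h.p. The law of large numbers now yields, uniformly in $|t|\le1$,

$$F(t)-F(0)\ge-O_P(\sqrt n)|t|+cn|t|^2/\kappa^2 .$$

The assertion follows by convexity.

(b) For $V$ in a compact set of positive definite matrices, the second order Taylor remainder of $|x-t|_V$ at $t=0$ is at most $C\min(|t|^2/|x|,|t|^3/|x|^2)$. At $t=h/\sqrt n$, the sum of these bounds over the sample has expectation tending to zero, by dominated convergence.

The average Hessian converges to its expectation $H(V)$, uniformly on such compact sets. The Hessian of $|\cdot|_V$ is homogeneous of degree $-1$, and $E|Z|/E(|Z|^{-1})=d-1$. Gaussian integration by parts therefore gives

$$H(V)=\frac{d-1}{d}E(R^{-1})\,V^{-1}J_1(V).$$

Take $V=S/a(n)^2$. By (2), we may replace $V$ by $M/a(n)^2$ in the score $n^{-1/2}\sum V^{-1}X_i/|X_i|_V$, at a cost of $o_P(1)$. Given the pairs $\{X_i,-X_i\}$, the score is then a sum of independent symmetric terms of uniform size $O_P(n^{-1/2})$. By the uniform law of large numbers, its conditional covariance is $V^{-1}J_2(V)V^{-1}/d+o_P(1)$.

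By Lindeberg's theorem, the convex processes $\sum(|X_i-h/\sqrt n|_V-|X_i|_V)$ thus converge in finite dimensional distributions to $-h^T\zeta+h^TH(W)h/2$. Here $\zeta\sim N(0,W^{-1}J_2(W)W^{-1}/d)$ given $W$. For convex processes whose limit has a unique minimizer, this implies convergence in distribution of the minimizers (see Davis, Knight and Liu [3]). Finally, $H(W)^{-1}\zeta$ has conditional covariance $\sigma_1^2\Omega(W)$. □

The next three lemmas lead to the negative results. For orthonormal $e,v$, we use the following facts.

* **(P1)** $P\{|e^TX-z|\le\eta(1+R)\}\le C_K\eta$ for $|z|\le K$ and $\eta>0$.
* **(P2)** The density of $(e^TX,v^TX)$ is bounded on $[-2,2]^2$.
* **(P3)** For some $b,c>0$, $P(R\le b,\ |v^TX|\ge c,\ |e^TX-z|\le\eta)\ge c\eta$ whenever $|z|,\eta\le c$. In particular, the density of $e^TX$ is bounded below near zero.

For (P1) and (P2), use the bounded density inside a large ball, and condition on $R$ outside it. For (P3), condition on $R$ in a compact subinterval of $(0,\infty)$ having positive probability.

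**Lemma 3:** *W.h.p., simultaneously for all orthonormal $e,v$, all $|t|\le1$ and all $x,\delta\in(0,1]$,*

$$\sum_i\min\Big\{1,\frac{x(1+R_i)}{|e^T(X_i-t)|}\Big\}\le C\{nx\ell(x)+\log n\},\tag{4}$$

$$\sum_i\min\Big\{1,\frac{x}{\max(|e^T(X_i-t)|,\ \delta|v^T(X_i-t)|)}\Big\}\le C\{nx\ell(\delta)+\log n\},\tag{5}$$

*and, provided $|t|\le c$ and $n^{-3/4}\le\delta\le c$,*

$$\#\{i:R_i\le b,\ |v^TX_i|\ge c,\ |e^T(X_i-t)|\le\delta\}\ge cn\delta.\tag{6}$$

**Proof of Lemma 3:** Let $P_n$ be the empirical measure. The relative deviation inequalities [1, Theorem 5.1] give w.h.p. $P_n\le2P+C(\log n)/n$ and $P\le2P_n+C(\log n)/n$, simultaneously on all sets of a Vapnik–Chervonenkis class. The sets in (6) and the level sets of the summands in (4) and (5) form such a class, being semi-algebraic of bounded complexity.

So (6) follows from (P3). For $0<y<1$, a summand in (4) exceeds $y$ with probability at most $C\min(1,x/y)$, by (P1). For (5), (P1) and (P2) give the bound $C\min\{1,x/y,x^2/(\delta y^2)\}$. Integration over $y$ completes the proof. □

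**Lemma 4:** *Let $e$ be a unit vector, let $D$ be nonnegative definite with null space spanned by $e$, and put $A=ee^T+D$. Suppose that a constant multiple of $|x|_S^2/|Ax|^2$ lies in $[1-\tau,1+\tau]$ for all $x\ne0$, where $\tau\le1/2$. Let $u_i=A(X_i-\hat\theta_n)/|A(X_i-\hat\theta_n)|$. If $X_i=\hat\theta_n$, let $u_i$ instead be a suitable vector of length at most one. Then*

$$\Big|\sum_iu_i\Big|\le C\tau\sum_{X_i\ne\hat\theta_n}\frac{|D(X_i-\hat\theta_n)|}{|A(X_i-\hat\theta_n)|}.$$

**Proof of Lemma 4:** Cholesky factorization in an orthonormal basis beginning with $e$ shows that $|x|_S$ is proportional to $|LAx|$, where $Le=e$ and $\|L-I\|\le C\tau$. At the minimizer, the unit vectors along $LA(X_i-\hat\theta_n)$ sum to zero, with a subgradient used for a coincident observation. The unit vectors along $LAx$ and $Ax$ differ by at most $2|(L-I)Ax|/|Ax|=2|(L-I)Dx|/|Ax|$. □

**Lemma 5:** *Suppose that, along a sequence of sample sizes, there are $r_n\ge r_n'$ with*

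$$\liminf nP(R>r_n)>0,\qquad\limsup nP(R>r_n')<\infty,\qquad\epsilon_n^2:=\frac{nE(R^2;R\le r_n')}{r_n^2}\to0.$$

*Then $\sqrt n\hat\theta_n$ is not bounded in probability. If $\epsilon_n=o(n^{-3})$, then $\hat\theta_n$ itself is not bounded in probability.*

**Proof of Lemma 5:** The hypotheses force $r_n\to\infty$. They survive replacing $n$ by $n+1$, so we may take $n-d$ odd.

The event that $d-1$ radii exceed $r_n$ and all others are at most $r_n'$ has probability bounded away from zero. We condition on it throughout, and label the large observations $X_1,\dots,X_{d-1}$. The observations remain independent and spherical, and (2) and Lemma 3 remain valid. Also, (P1)–(P3) hold for the law of $X_d$ with constants free of $n$.

*Step 1: The shape of $S$.* Let $M_*=\sum_{i<d}X_iX_i^T$. Let $e_0$ be a unit null vector of $M_*$, and let $\mu$ be its smallest positive eigenvalue, with unit eigenvector $v_0$. Put

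$$s^2=\sum_{i\ge d}R_i^2,\qquad m_0=e_0^TMe_0\le s^2,\qquad M_0=M_*+m_0e_0e_0^T.$$

Since $r_n^2/\mu=O_P(1)$, we have $s^2/\mu=O_P(\epsilon_n^2)$. Given $e_0$ and the radii, $m_0/s^2$ is a weighted average of the variables $(e_0^TU_i)^2$, $i\ge d$. If this average is at most $\eta$, then terms not exceeding $2\eta$ carry half the weight. By Markov's inequality, this has probability at most $2P\{(e_0^TU_d)^2\le2\eta\}$. Thus $s^2/m_0=O_P(1)$.

As $e_0^T(M-M_0)e_0=0$, it follows that

$$\|M_0^{-1/2}(M-M_0)M_0^{-1/2}\|\le s^2/\sqrt{m_0\mu}+s^2/\mu=o_P(1).\tag{7}$$

Write $A_0=\sqrt{m_0}M_0^{-1/2}=e_0e_0^T+D_0$ and $\delta_0=\|D_0\|=\sqrt{m_0/\mu}=O_P(\epsilon_n)$. By (2) and (7), Lemma 4 applies to $A_0$ with $\tau=o_P(1)$. The vectors $A_0X_i/\sqrt{m_0}$, $i<d$, are orthonormal and orthogonal to $e_0$. Moreover, $m_0\ge cn$ w.h.p. Put $Z_i=e_0^TX_i$ and $\hat z=e_0^T\hat\theta_n$.

*Step 2: The case $\epsilon_n=o(n^{-3})$.* Fix $K$, and choose $\eta$ with $n\epsilon_n/\eta\to0$ and $n^2\eta\to0$. We claim that w.h.p., for every $|z|\le K$, at most one $i\ge d$ has $|Z_i-z|\le\eta(1+R_i)$. Indeed, suppose $i$ and $j$ both do, with $R_i\ge R_j$. Then $Z_i$ is within $2\eta(1+R_i)$ of the point of $[-K,K]$ nearest to $Z_j$. By (P1), the probability that such a pair exists is $O(n^2\eta)$.

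Suppose $|\hat\theta_n|\le K$, and take the $u_i$ of Lemma 4 for $A_0$. Discard the exceptional index for $z=\hat z$, or any index $i\ge d$ if there is none. For each of the other $n-d$ indices $i\ge d$, we have $u_i=\pm e_0+O(\delta_0/\eta)$. Their sum is an odd multiple of $e_0$, up to $o_P(1)$.

Adding $u_1,\dots,u_{d-1}$ gives a vector of length at least $\sqrt d-o_P(1)$. The discarded vector has length at most one, whereas Lemma 4 gives $\sum u_i=o_P(1)$. These statements are incompatible, so $P(|\hat\theta_n|\le K)\to0$. This proves the second assertion.

For the first assertion, fix $K$ and put $\rho=K/\sqrt n$. We shall show that $\liminf P(|\hat\theta_n|>\rho)\ge1/24$, whatever $K$ may be.

*Step 3: No observation is too close to the estimate.* On the event $\{\delta_0\le2n^{-3/4},\ |\hat\theta_n|\le\rho\}$, we claim that

$$\sum_i\min\{1,\ \delta_0\rho/|A_0(X_i-\hat\theta_n)|\}=o_P(1).\tag{8}$$

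The terms with $i<d$ are negligible. By (4), those with $|Z_i-\hat z|>n^{-3/4}$ contribute $O_P(\rho n^{1/4}\log n)$, and only $O_P(n^{1/4}\log n)$ terms remain.

For $X_i\neq\hat\theta_n$, the number $e_0^Tu_i$ differs from $\operatorname{sign}(Z_i-\hat z)$ by at most the $i$-th ratio in Lemma 4. That lemma and (4) therefore give $\sum_{i\ge d}\operatorname{sign}(Z_i-\hat z)=O_P(n^{1/4}\log n)$. So w.h.p. the remaining indices belong to the set $\mathcal J$ of the $\lceil n^{1/3}\rceil$ indices with the most central ranks among $Z_d,\dots,Z_n$. The term with index $i$ is at most $2\min(1,\rho/|v_0^TX_i|)$.

Condition on the large observations and all the $Z_i$, which determine $\mathcal J$. Since $\max_{\mathcal J}|Z_i|=o_P(1)$, (P2) and (P3) show that w.h.p. each $v_0^TX_i$, $i\in\mathcal J$, has conditional density at most $C$ on $[-1,1]$. The sum of these bounds over $\mathcal J$ then has conditional expectation $O(n^{1/3}\rho\,\ell(\rho))=o(1)$. This proves (8).

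*Step 4: An approximation invariant under sign changes.* Let $\mathcal I=\{i:R_i\le b\}$ and $M'=\sum_{i\notin\mathcal I}X_iX_i^T$. Let $e$ be a unit eigenvector for $\lambda_d(M')$. A subscript $\perp$ now denotes the part orthogonal to $e$.

Let $M_1$ be $M$ with its off-diagonal blocks relative to $e$ and $e^\perp$ deleted. Its diagonal blocks are $m=e^TMe\le s^2$ and a matrix with smallest eigenvalue $\mu_1\ge\mu$. Write

$$A=\sqrt mM_1^{-1/2}=ee^T+D,\qquad\delta=\|D\|=\sqrt{m/\mu_1}=o_P(1).$$

Let $v$ be a unit eigenvector of $D$ with eigenvalue $\delta$. The conditional law of the sample, and also $e$ and $A$, are unchanged by the sign changes

$$X_1\to-X_1,\qquad X_{i\perp}\to-X_{i\perp}\quad(i\in\mathcal I).\tag{9}$$

The deleted block is $\sum_{\mathcal I}(e^TX_i)X_{i\perp}$, which is $O_P(\sqrt n)$ by (9). Its size relative to $M_1$ is $O_P(\sqrt{n/(m\mu_1)})=O_P(\delta/\sqrt n)$. Hence Lemma 4 applies to $A$ with $\tau=O_P(\delta/\sqrt n+1/n)$. From now on, $u_i$ refers to $A$. Comparison with (7) shows that $\delta/\delta_0\to1$ and $|Ax|/|A_0x|\to1$ in probability, uniformly in $x\neq0$.

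Since $M_*e=\{\lambda_d(M')I-(M'-M_*)\}e$, we have $|M_*e|\le s^2$. Therefore $(e^TX_1)^2\le e^TM_*e\le s^4/\mu$, and

$$|e^TX_1|/|AX_1|=O_P(\delta).\tag{10}$$

*Step 5: A large score.* Let $z_0$ minimize $\sum_{i\ge2}|A(X_i-ze)|$ over $|z|\le\rho$. It is invariant under (9). Put $x_i'=A(X_i-z_0e)$, which is almost surely nonzero, and $u_i'=x_i'/|x_i'|$. Given the orbit of the sample under (9),

$$\sum_iu'_{i\perp}=\xi_0+\sum_{i\in\mathcal I\cup\{1\}}\pm\,\xi_i+o_P(1),$$

with fixed vectors $\xi_i$ and independent fair signs. Here $|\xi_i|=|u'_{i\perp}|$ for $i\in\mathcal I$, and $|\xi_1|=|DX_1|/|AX_1|\to1$ by (10).

Let $h=\sqrt{n\delta}$ if $\delta\ge n^{-3/4}$, and $h=1$ otherwise. By (6) in the first case and the size of $\xi_1$ in the second, $\sum_{i\ne0}|\xi_i|^2\ge ch^2$ w.h.p.

The signed sum $\xi$ satisfies $E|\xi|^4\le3(E|\xi|^2)^2$ conditionally. So $|\xi|^2\ge E|\xi|^2/2$ with probability at least $1/12$, by the Paley–Zygmund inequality. One of $\xi_0\pm\xi$ has length at least $|\xi|$, and hence

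$$\liminf P\Big(\Big|\sum_iu'_{i\perp}\Big|\ge ch\Big)\ge1/24.\tag{11}$$

*Step 6: A small estimate forces a small score.* Suppose $|\hat\theta_n|\le\rho$. Put $x_i=A(X_i-\hat\theta_n)$, $\Delta=x_i'-x_i=A(\hat\theta_n-z_0e)$ and $G=\sum(u_i'-u_i)$. For every $i$, including one with $x_i=0$,

$$(u_i'-u_i)^T\Delta\ge\tfrac12(|x_i|+|x_i'|)\,|u_i'-u_i|^2 .$$

The Cauchy–Schwarz inequality gives

$$|G|^2\le2\,G^T\Delta\sum_i(|x_i|+|x_i'|)^{-1}.$$

By the optimality of $z_0$, we have $(e^T\Delta)\sum_{i\ge2}e^Tu_i'\le0$. Also $|\Delta_\perp|\le\delta\rho$, $|e^T\Delta|\le2\rho$ and $|x_i|+|x_i'|\ge|\Delta|$. Consequently,

$$|G_\perp|^2\le2B(\delta\rho)|G_\perp|+2B(2\rho)\chi,\tag{12}$$

where $B(x)=\sum\min(1,x/|x_i|)$ and $\chi=|\sum u_i|+|e^Tu_1'|$. By Lemma 4, (4) and (10),

$$\chi=O_P\big[(\delta/\sqrt n+1/n)\{n\delta\ell(\delta)+\log n\}+\delta\big].$$

If $\delta\ge n^{-3/4}$, then $\chi=O_P\{\delta\ell(\delta)(\delta\sqrt n+1)\}=o_P(h)$. Moreover, (5) gives

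$$\frac{B(\delta\rho)}h=O_P\{\sqrt\delta\,\ell(\delta)+n^{-1/8}\log n\},\qquad\frac{B(2\rho)\chi}{h^2}=O_P\{\ell(\delta)^2(\delta+n^{-1/2})\},$$

and both are $o_P(1)$.

If $\delta<n^{-3/4}$, then $\chi=O_P(n^{-3/4}\log n)$. Further, $B(2\rho)=O_P(\sqrt n\log n)$ by (4), and $B(\delta\rho)=o_P(1)$ by (8).

In both cases, (12) gives $|G_\perp|=o_P(h)$. Thus $|\sum u'_{i\perp}|\le|G_\perp|+\chi=o_P(h)$ on $\{|\hat\theta_n|\le\rho\}$. With (11), this yields $\liminf P(|\hat\theta_n|>\rho)\ge1/24$. □

**Proof of Theorem 1:** If $\gamma^*=1$, choose $r\to\infty$ along which $\gamma(r)\to1$. Apply Lemma 5 with $n=\lceil1/P(R>r)\rceil$ and $r_n=r_n'=r$. Here $\epsilon_n^2\sim1/\gamma(r)-1\to0$.

If $\gamma^*<1$, then (3) gives $Q(sr)\le s^{-c}Q(r)$ for $s\ge1$ and large $r$. So $\Lambda_n(L)$ is bounded for each $L$. By Lemma 1, both $M/a(n)^2$ and its inverse are bounded in probability. Lemma 2 now gives (ii) and completes (i).

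For (iii), we may assume $\gamma^*<1$. The probability measures

$$\pi_n(dx)=n\min(x,1)\,P\{R^2/a(n)^2\in dx\}$$

on $[0,\infty)$ are tight, by the same bound on $Q$. Let $\pi$ be a subsequential limit. Along that subsequence, for nonnegative definite $\Theta$,

$$-\log E\exp\{-\operatorname{tr}(\Theta M)/a(n)^2\}\to\int\frac{1-E\exp(-xU^T\Theta U)}{\min(x,1)}\,\pi(dx),$$

where the integrand is $\operatorname{tr}(\Theta)/d$ at $x=0$. Hence $M/a(n)^2$ converges in distribution to

$$W=\frac{\pi(\{0\})}dI+\sum_jx_jU_jU_j^T,\tag{13}$$

where $\{x_j\}$ is a Poisson process on $(0,\infty)$ with intensity $\pi(dx)/\min(x,1)$.

If $\gamma^*=0$, then $nP\{R>\epsilon a(n)\}\le\gamma(\epsilon a(n))/\epsilon^2\to0$ for $0<\epsilon<1$. So $W=I/d$, and the limit is $N(0,\sigma_1^2I)$.

Let $\gamma^*>0$. For $a(n)\le r\le a(n+1)$, we have $\gamma(r)\le(n+1)P\{R>a(n)\}$. Hence some limit $\pi$ charges an interval $[x,2x]$ with $x>0$. Suppose the corresponding law (1) is Gaussian. By uniqueness of Laplace transforms, $\Omega(W)$ is then almost surely constant.

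For every $j$, the interval contains exactly $j$ Poisson points with positive probability. Conditionally on this event, $W/\operatorname{tr}W\to I/d$ in probability as $j\to\infty$. The constant is therefore $I$, and so $W$ is almost surely a multiple of $I$. But given one point in the interval and everything except its direction, at most two directions make $W$ a multiple of $I$. This is a contradiction. □

**Proof of Theorem 2:** (i) Suppose that, for every integer $L\ge2$, we have $\Lambda_n(L)\le n^4$ for all large $n$. Multiplying these inequalities over $n=L^{2j+1}$ gives

$$\limsup_{x\to\infty}\log a(x)/(\log x)^2\le1/\log L .$$

Thus $\log a(x)=o\{(\log x)^2\}$. Taking $x=1/Q(r)\le1/P(R>r)$ shows that $\omega(r)\to\infty$, contrary to the hypothesis.

So, for some $L$, we have $\Lambda_n(L)>n^4$ infinitely often. For such $n$, put $r_n'=a(n/L)$ and $r_n=a(Ln)/(2L)$. Then $nP(R>r_n')\le L$ and $\epsilon_n^2\le L(r_n'/r_n)^2=O(n^{-8})$. By (3),

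$$1/L=nQ(2Lr_n)\le nP(R>r_n)+1/(4L).$$

Hence the second assertion of Lemma 5 applies.

(ii) Fix $L$ and $\epsilon>0$, and let $r=a(n/L)$. Since $P(R>r)\le L/n$, the monotonicity of $\omega$ gives

$$\{-\log P(R>rn^\epsilon)\}^2\ge\{\log(n/L)\}^2+\epsilon\,\omega(r)^2\log n .$$

As $\omega(r)\to\infty$, we get $nP(R>rn^\epsilon)\to0$. Then (3) gives $nQ(rn^{2\epsilon})\to0$, so that eventually $\Lambda_n(L)\le n^{2\epsilon}$. By Lemma 1, $\kappa\le n^{2\epsilon}$ w.h.p. Since $\epsilon$ is arbitrary, Lemma 2(a) completes the proof. □

**Lemma 6:** *Let $f(y)=y/(2+\log y)^2$ for $y\ge1$, and let $\delta^2=\lambda_d(V)/\lambda_{d-1}(V)$. With constants depending only on $d$,*

$$c\,f(1/\delta)\le\operatorname{tr}\Omega(V)\le C\,f(1/\delta)\,[1+\log\{\lambda_1(V)/\lambda_{d-1}(V)\}].$$

**Proof of Lemma 6:** After rotating and rescaling, $|u|_V^2=\sum a_j^2u_j^2$ with $1=a_1\ge a_2=\delta\ge\dots\ge a_d$. Write $U=(u_1,\dots,u_d)$ and $w=1/|U|_V$. Then

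$$\Omega_{jj}=E(u_j^2w^2)/[d\{E(u_j^2w)\}^2].$$

Since $1\le w\le1/|u_1|$, we have $\Omega_{11}\le d$.

The probability $P(|U|_V\le\eta)$ is at most $C\min(1,\eta,\eta^2/\delta)$, and it vanishes for $\eta<a_d$. Integration gives

$$Ew\le C\ell(\delta),\qquad Ew^2\le C\delta^{-1}\{1+\log(\delta/a_d)\}.$$

On the other hand, $w\ge1/(|u_1|+\delta)$. For $j\ge2$, this gives $E(u_j^2w)\ge c\,\ell(\delta)$ and $E(u_j^2w^2)\ge c/\delta$. As $(\delta/a_d)^2=\lambda_1/\lambda_{d-1}$, the lemma follows. □

We also need a bound from Halko, Martinsson and Tropp [8, Proposition 10.4]. If $s_{\min}$ is the smallest singular value of a $d\times m$ standard Gaussian matrix with $m\ge d+4$, then

$$P\{s_{\min}^{-1}\ge3t\sqrt m/(m-d+1)\}\le t^{-(m-d+1)}\qquad(t\ge1).\tag{14}$$

**Proof of Theorem 3:** From $P(R>r)\sim cr^{-\nu}$ we get $\gamma^*=1-\nu/2$. We also get $\pi_n\to\pi$, where $\pi(\{0\})=0$ and the intensity in (13) is proportional to $x^{-1-\nu/2}dx$. So (13) is the stated series up to a constant factor, and Lemma 2(b) gives the limit.

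Let $T=\Gamma_{d-1}$, $\Gamma_i'=\Gamma_{d-1+i}-T$, and

$$W'=\sum_{i\ge0}(1+\Gamma_i')^{-2/\nu}U_{d-1+i}U_{d-1+i}^T .$$

Let $\vartheta$ be the smallest positive eigenvalue of $\sum_{j<d}U_jU_j^T$, and put

$$Y=\frac{\operatorname{tr}W'}{\lambda_d(W')},\qquad Y'=\frac{(d-2)(T/\Gamma_1)^{2/\nu}+\operatorname{tr}W'}{\vartheta}.$$

Both are at least one, and $(Y,Y')$ is independent of $T$.

The variable $\operatorname{tr}W'-1$ is a Poisson sum with bounded jumps and finite mean, so it has all moments. Keeping only $m$ terms of $W'$ and applying (14) with $m$ large shows that $1/\lambda_d(W')$ has all moments. Hence so does $Y$. So does $\log Y'$, because $\Gamma_1/T$ and the Gram determinant of $U_1,\dots,U_{d-1}$ are (possibly empty) products of beta variables.

We have $T^{-2/\nu}\vartheta\le\lambda_{d-1}(W)\le\sum_{j\ge d-1}\Gamma_j^{-2/\nu}$. Also, $(T+\Gamma_i')/(1+\Gamma_i')$ lies between $\min(1,T)$ and $\max(1,T)$. Therefore

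$$\frac{\lambda_{d-1}(W)}{\lambda_d(W)}\le\max(T,1/T)^{2/\nu}Y,\qquad\frac{\lambda_1(W)}{\lambda_{d-1}(W)}\le\max(1,T)^{2/\nu}Y'.$$

The function $f$ is increasing, and $f(yz)\le zf(y)$ for $z\ge1$. By Lemma 6 and independence, $E\{\operatorname{tr}\Omega(W)\}^{p/2}$ is finite if

$$\int_0^1f(t^{-1/\nu})^{p/2}\,t^{d-2}\,dt<\infty.\tag{15}$$

Conversely, consider the event $\{T\le1<\Gamma_d,\ \vartheta\ge1/2,\ \sum_{j\ge d}\Gamma_j^{-2/\nu}\le C\}$. It has positive probability for large $C$. Given this event, $T$ has density proportional to $t^{d-2}$ on $(0,1)$, and $\lambda_{d-1}(W)/\lambda_d(W)\ge cT^{-2/\nu}$. By Lemma 6, (15) is also necessary.

Near zero, the integrand in (15) has the order of $t^{d-2-p/(2\nu)}\{\log(1/t)\}^{-p}$. This gives the stated condition. □

**Proof of Theorem 4:** Put $\alpha=\nu/2$. In this proof, constants do not depend on $d$, which is large. By the Poisson mapping theorem and the scale invariance of $\Omega$, we may take

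$$W=\sum_jx_jg_jg_j^T,\qquad x_j=(\Gamma_j/d)^{-1/\alpha},$$

with independent $g_j\sim N(0,I/d)$. Let $b_1\ge\dots\ge b_d$ be the eigenvalues of $W^{-1}$. Put $m_r=d^{-1}\sum b_i^r$, $l=\lfloor d/2\rfloor$ and $K=b_1/b_{d-l}=\lambda_{l+1}(W)/\lambda_d(W)$.

First, every moment of $K$ stays bounded as $d\to\infty$. Indeed, $\lambda_d(W)\ge x_{2d}\lambda_d(\sum_{j\le2d}g_jg_j^T)$, whose negative moments stay bounded by (14). Also,

$$\lambda_{l+1}(W)\le\sum_{i\ge1}x_{il}\,\Big\|\sum_{il<j\le(i+1)l}g_jg_j^T\Big\|.$$

For fixed $s$, the $i$-th term has $L^s$ norm at most $Ci^{-1/\alpha}$, and these bounds are summable.

Next, fix $W$, and write $U=(u_1,\dots,u_d)$ in its eigenbasis. Let $q=\sum b_iu_i^2/m_1$, and let $E_j$ denote expectation under the density $d\,u_j^2$ with respect to the uniform law. Then

$$\Omega_{jj}=1+\operatorname{Var}_j(q^{-1/2})/(E_jq^{-1/2})^2 .$$

We have $b_i/m_1\le2K$ and $q\ge K^{-1}\sum_{i\le d-l}u_i^2$. Representing $U$ as a normalized Gaussian vector, and using $E(d\,u_j^2)^2\le3$, we obtain for each fixed $s>0$

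$$E_jq^{-s}\le CK^s,\qquad E_j|q-1|^s\le CK^sd^{-s/2}.$$

Under $E_j$, the vector $(u_i^2)$ is Dirichlet with parameter $3/2$ in place $j$ and $1/2$ elsewhere. Therefore

$$\operatorname{Var}_j(q)=\frac2{d+4}\Big\{\frac{m_2}{m_1^2}-1+O\Big(\frac{K^2}d\Big)\Big\}.$$

Now use $|q^{-1/2}-1+(q-1)/2|\le C(q-1)^2(1+q^{-1/2})$ and $q\le2K$. This gives $\Omega_{jj}=1+(m_2/m_1^2-1)/(2d)+O(K^Cd^{-3/2})$, and hence

$$\frac{\sigma_4^2}{\sigma_1^2}=1+\frac{E(m_2/m_1^2)-1}{2d}+O(d^{-3/2}).\tag{16}$$

It remains to show that $E(m_2/m_1^2)\to1/\alpha$. We use a leave-one-out calculation in the manner of Marčenko and Pastur [13], together with Mecke's formula [10, Theorem 4.1]. For a Poisson process $\Pi$ with intensity $\lambda$ and nonnegative $F$, that formula reads

$$E\sum_{y\in\Pi}F(y,\Pi)=\int EF(y,\Pi\cup\{y\})\,\lambda(dy).$$

The $x_j$ have intensity $d\,\alpha x^{-1-\alpha}\,dx$.

Let $g_0$ be an independent copy of $g_1$, and put $q_r=g_0^TW^{-r}g_0$. Adding $xg_0g_0^T$ to $W$ divides $W^{-1}g_0$ by $1+xq_1$. By interlacing, it divides $m_1$ by a factor between $1$ and $\psi=1+K/(d-l-1)$. With $c_\alpha=\pi\alpha/\sin(\pi\alpha)$,

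$$\int_0^\infty\frac{xq_1}{1+xq_1}\frac{\alpha\,dx}{x^{1+\alpha}}=c_\alpha q_1^\alpha,\qquad\int_0^\infty\frac{xq_2}{(1+xq_1)^2}\frac{\alpha\,dx}{x^{1+\alpha}}=\alpha c_\alpha q_2q_1^{\alpha-1}.$$

Multiply the identities

$$1=\frac1d\sum_jx_jg_j^TW^{-1}g_j,\qquad m_1=\frac1d\sum_jx_jg_j^TW^{-2}g_j$$

by $m_1^{-\alpha}$ and $m_1^{-1-\alpha}$, respectively, and apply Mecke's formula. For some random $\psi_1,\psi_2\in[1,\psi^2]$, we obtain

$$c_\alpha E\{\psi_1(q_1/m_1)^\alpha\}=E(m_1^{-\alpha})=\alpha c_\alpha E\{\psi_2(q_2/m_1^2)(q_1/m_1)^{\alpha-1}\}.$$

Given $W$, the variables $q_1/m_1-1$ and $(q_2-m_2)/m_1^2$ have mean zero and variance $O(K^4/d)$. They therefore tend to zero in probability, as does $\psi-1$. All moments of $\psi$, $q_1/m_1$, $m_1/q_1$ and $q_2/m_1^2$ stay bounded, because those of $K$ do.

By uniform integrability, $1=\alpha E(m_2/m_1^2)+o(1)$. Substitution in (16) gives $\sigma_4^2/\sigma_1^2=1+(2-\nu)/(2\nu d)+o(1/d)$, which is equivalent to the assertion. □
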